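# A Short Proof of the Brøndsted-Rockafellar Theorem for Diagonal Subdifferential Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boţ and Csetnek proved a Brøndsted-Rockafellar Theorem for bifunctions on a closed convex subset of a Banach space that vanish on the diagonal, satisfy the triangle inequality, and are convex and lower semicontinuous in the second variable. We give a short proof with the same hypotheses and bounds. It uses one Lipschitz envelope and one sequence, and quotes only the Hahn-Banach Theorem. We also answer a question of these authors by deducing the classical Brøndsted-Rockafellar Theorem, with its exact bounds, from theirs.

**Key Words.** Brøndsted-Rockafellar Theorem, diagonal subdifferential operator, bifunction, Lipschitz envelope, Hahn-Banach Theorem

**AMS subject classification.** 49J52, 58E30, 90C25

## 1 Introduction and preliminaries

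Let $X$ be a real Banach space with dual $X^*$ and duality pairing $\langle\cdot,\cdot\rangle$. Both norms are written $\|\cdot\|$. For $f:X\to\mathbb R\cup\{+\infty\}$ put $\operatorname{dom}f=\{x\in X:f(x)<+\infty\}$ and $\operatorname{epi}f=\{(x,r)\in X\times\mathbb R:f(x)\le r\}$, and call $f$ *proper* if $\operatorname{dom}f\ne\emptyset$. Given $\varepsilon\ge0$, the *$\varepsilon$-subdifferential* of $f$ at $x\in\operatorname{dom}f$ is

$$\partial_\varepsilon f(x)=\{x^*\in X^*: f(y)-f(x)\ge\langle x^*,y-x\rangle-\varepsilon\ \ \forall y\in X\}.$$

It is empty outside $\operatorname{dom}f$, and $\partial f:=\partial_0f$ is the *subdifferential*. The classical link between the two notions is the following result, which we do not use in our proofs.

**Theorem 1** (Brøndsted-Rockafellar [3]) *Suppose that $f:X\to\mathbb R\cup\{+\infty\}$ is proper, convex and lower semicontinuous. If $\varepsilon,\lambda>0$, $x_0\in\operatorname{dom}f$ and $x_0^*\in\partial_\varepsilon f(x_0)$, then there are $x\in X$ and $x^*\in\partial f(x)$ with $\|x-x_0\|\le\varepsilon/\lambda$ and $\|x^*-x_0^*\|\le\lambda$.*

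Now let $C\subseteq X$ be nonempty and let $F:C\times C\to\mathbb R$ be a bifunction. For $\varepsilon\ge0$ and $x\in C$ set

$$A^F_\varepsilon(x)=\{x^*\in X^*:F(x,y)-F(x,x)\ge\langle x^*,y-x\rangle-\varepsilon\ \ \forall y\in C\},$$

and set $A^F_\varepsilon(x)=\emptyset$ for $x\notin C$. The *diagonal subdifferential operator* of $F$ is $A^F:=A^F_0$.

Boţ and Csetnek [2, Theorem 3] established an analogue of Theorem 1 for $A^F$, restated as Theorem 3 below. Their proof rests on the Ekeland principle for bifunctions of Bianchi, Kassay and Pini [1] and on the subdifferential sum formula. The usual proof of Theorem 1 follows the same pattern, with the ordinary Ekeland principle (see [10, Theorem 3.17]).

The purpose of this note is to prove Theorem 3 without either tool. We subtract an affine function from the single section $F(x_0,\cdot)$ and form the Lipschitz envelope of the result. The continuity of the envelope yields a point at which it touches the function, and its convexity yields the required functional at that point.

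The ingredients have precedents. Oettli and Théra [9] gave an Ekeland principle for bifunctions in which only one section has to be bounded below. Castellani and Giuli [5] obtained such principles from the ordinary one by bounding the bifunction below by the increments of a single function, and we use that idea. The envelope is the Pasch-Hausdorff regularization, whose contact points with a convex function are known to be the points having a subgradient of norm at most the Lipschitz parameter (see Hiriart-Urruty [8]). The telescoping estimate for our sequence comes from the standard proof of Ekeland's principle [7].

The sequence itself is an inexact proximal iteration. A single exact proximal step was used to prove Brøndsted-Rockafellar theorems by Carlier [4] in Hilbert spaces and by Domínguez Corella and Villegas-Acuña [6] in geodesic spaces. Those arguments need a proximal point to exist, which can fail in a general Banach space. In ours no infimum has to be attained.

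After the proof we compare it with the usual route. We finish by deducing Theorem 1 from Theorem 3, which was left open at the end of [2].

## 2 A short proof of the Brøndsted-Rockafellar Theorem

The only result we quote is the algebraic Hahn-Banach Theorem with a convex majorant ([11, Theorem III.5], applied to the subspace $\{0\}$).

**Theorem 2** (Hahn-Banach) *If $V$ is a real vector space and $p:V\to\mathbb R$ is convex with $p(0)=0$, then some linear functional on $V$ is majorized by $p$.*

Here is the theorem of Boţ and Csetnek.

**Theorem 3** *Let $C\subseteq X$ be nonempty, closed and convex, and let $F:C\times C\to\mathbb R$ be such that, for all $x,y,z\in C$,*

*(i) $F(x,\cdot)$ is convex and lower semicontinuous;*

*(ii) $F(x,x)=0$;*

*(iii) $F(x,y)+F(y,z)\ge F(x,z)$.*

*If $\varepsilon,\lambda>0$, $x_0\in C$ and $x_0^*\in A^F_\varepsilon(x_0)$, then there are $x\in C$ and $x^*\in X^*$ with*

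$$x^*\in A^F(x),\qquad\|x-x_0\|\le\frac\varepsilon\lambda,\qquad\|x^*-x_0^*\|\le\lambda.$$

**Proof.** Define $g$ on $C$ and $h$ on $X$ by

$$g(y)=F(x_0,y)-\langle x_0^*,y-x_0\rangle,\qquad h(u)=\inf_{y\in C}\big\{g(y)+\lambda\|y-u\|\big\}.$$

By hypothesis $g$ is convex and lower semicontinuous, $g(x_0)=0$ and $g\ge-\varepsilon$. Hence $h$ is finite, and taking $y=u$ gives $h\le g$ on $C$. Moreover, $h$ is $\lambda$-Lipschitz as an infimum of $\lambda$-Lipschitz functions, and it is convex because the expression in braces is jointly convex in $(y,u)$.

(I) *The point.* Starting from $x_0$, choose successively $x_{n+1}\in C$ with

$$g(x_{n+1})+\lambda\|x_{n+1}-x_n\|\le\min\big\{g(x_n),\ h(x_n)+2^{-n}\big\}.\tag{1}$$

If the minimum equals $g(x_n)$, then $x_{n+1}=x_n$ will do. Otherwise such a point exists by the definition of $h(x_n)$. Summing the first bound in (1) gives, for every $N\ge1$,

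$$\lambda\sum_{n=0}^{N-1}\|x_{n+1}-x_n\|\le g(x_0)-g(x_N)\le\varepsilon.$$

As $X$ is complete and $C$ is closed, $(x_n)$ converges to some $x\in C$ with $\|x-x_0\|\le\varepsilon/\lambda$. The second bound in (1), the lower semicontinuity of $g$ and the continuity of $h$ give

$$g(x)\le\liminf_{n\to\infty}g(x_{n+1})\le\lim_{n\to\infty}\big(h(x_n)+2^{-n}\big)=h(x).\tag{2}$$

(II) *The functional.* By Theorem 2 there is a linear functional $u^*$ such that

$$u^*(v)\le h(x+v)-h(x)\le\lambda\|v\|\quad\forall v\in X.$$

In particular, $u^*\in X^*$ and $\|u^*\|\le\lambda$. For $y\in C$, using first $h\le g$ and (2), and then $F(x_0,y)-F(x_0,x)\le F(x,y)$ from (iii), we get

$$\langle u^*,y-x\rangle\le h(y)-h(x)\le g(y)-g(x)\le F(x,y)-\langle x_0^*,y-x\rangle.$$

By (ii), this says that $x^*:=x_0^*+u^*$ belongs to $A^F(x)$. □

**Remark 1** The proof in [2] can also be shortened by applying Theorem 1 to $F(x_0,\cdot)$, extended by $+\infty$ outside $C$, and then invoking (iii). That only moves the work into Theorem 1. Compared with either argument written out in full, the proof above saves work in two places.

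- The standard proof of Ekeland's principle nearly minimizes $g$ over the sets $S_n=\{y:g(y)+\lambda\|y-x_n\|\le g(x_n)\}$. It shows that these sets are closed and nested, that their diameters tend to zero, and that their common point strictly minimizes the perturbed function. Only the non-strict conclusion, which is (2), is needed here. Since we nearly minimize $g+\lambda\|\cdot-x_n\|$ over the fixed set $C$, this conclusion is just the limit of (1), and the sets $S_n$ and all verifications about them disappear.

- The sum formula is usually proved by separating two convex sets in $X\times\mathbb R$, excluding a vertical hyperplane and normalizing. It is then combined with the formula for the subdifferential of the norm. Here the function $h$ from step (I) is already finite, convex and $\lambda$-Lipschitz on $X$. Theorem 2 therefore applies to it directly and gives the norm bound as well.

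**Remark 2** The proof uses (i) only for $F(x_0,\cdot)$, and (iii) only for triples that begin with $x_0$. Closedness of $C$ may be dropped if $F(x_0,\cdot)$, extended by $+\infty$, is lower semicontinuous on $X$. Indeed, (2) then holds for the extension of $g$ and forces $x\in C$. With $C=\operatorname{dom}f$ and $F(x,y)=f(y)-f(x)$, the same lines thus prove Theorem 1.

Boţ and Csetnek asked whether Theorem 1 follows from the *statement* of Theorem 3. They derived it when $\operatorname{dom}f$ is closed. In the general case they passed to the epigraph and obtained $\varepsilon/\lambda+\varepsilon$ in place of $\varepsilon/\lambda$ [2, Corollaries 5 and 6]. We follow their passage to the epigraph and remove the loss by a different choice of norm.

**Corollary 4** *Theorem 3, applied in $X\times\mathbb R$ with a suitable norm, implies Theorem 1 in $X$.*

**Proof.** Let $f,\varepsilon,\lambda,x_0,x_0^*$ be as in Theorem 1 and put $\varphi=f-\langle x_0^*,\cdot\rangle$. Give $X\times\mathbb R$ the complete norm

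$$\|(y,s)\|=\max\Big\{\|y\|,\frac{|s|}{2\lambda}\Big\},$$

whose dual norm is $\|(u^*,t)\|=\|u^*\|+2\lambda|t|$. The set $C=\operatorname{epi}\varphi$ is nonempty, closed and convex, and $F((x,r),(y,s))=s-r$ satisfies (i)–(iii). Since $\varphi\ge\varphi(x_0)-\varepsilon$, we have $(0,0)\in A^F_\varepsilon(x_0,\varphi(x_0))$.

Theorem 3 provides $(x,r)\in C$ and $(u^*,t)\in X^*\times\mathbb R$ such that $\|x-x_0\|\le\varepsilon/\lambda$, $\|u^*\|+2\lambda|t|\le\lambda$ and

$$(1-t)(s-r)\ge\langle u^*,y-x\rangle\quad\forall(y,s)\in C.\tag{3}$$

Thus $|t|\le1/2$ and $\|u^*\|\le\lambda(1-2|t|)\le\lambda(1-t)$, so $v^*:=u^*/(1-t)$ has norm at most $\lambda$. For $y\in\operatorname{dom}f$ take $s=\varphi(y)$ in (3). As $\varphi(x)\le r$, we obtain

$$\varphi(y)-\varphi(x)\ge\varphi(y)-r\ge\langle v^*,y-x\rangle.$$

Hence $x^*:=x_0^*+v^*$ lies in $\partial f(x)$ and $\|x^*-x_0^*\|\le\lambda$. □
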